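# Invisible Granger causality: sharp limits in time-varying Gaussian models

Claude

*Autonomous unpublished manuscript*

## Abstract

The average of local Granger causalities was proposed by Luo et al. (2012) as a global measure of directed influence in a time-varying system. We determine how much of this quantity can escape every method of analysis. Our main setting is a bivariate first-order Gaussian model without self-lags or feedback. Its parameters are constant on known windows of $L$ samples, and its signal variances lie in $[1,\kappa]$. For $L=1$ we construct random coefficients under which the two recorded signals are exactly independent, while the average Granger causality grows like $\log\kappa$. This example is extremal for every $\kappa>1$. We then test the model against all uncoupled Gaussian pairs whose covariance matrices have spectra in $[1,\kappa]$. For each fixed $L$ we find the exact detection threshold as the record length $T$ grows. It equals $4\log\cosh(\frac14\log\kappa)$ for $L=1,2$, and is asymptotic to $(\kappa-1)^2/(4\kappa L)$ for large $L$. For $L\ge2$, detection is possible exactly when the excess over the threshold is of larger order than $T^{-1/2}$. For $L=1$, where we also bound the local causalities, the required excess has exact order $(\log T)^{-2}$. For Gaussian models of unrestricted order, the sharp ceiling on invisible causality is $\log[(\kappa+1)^2/(4\kappa)]$.

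## Introduction

Granger causality measures the gain in predicting one signal that comes from knowing the past of another (Granger, 1969). Physiological couplings change over time, so it is often computed locally (Ding et al., 2000). Luo et al. (2012) combined the local values of a time-varying multivariate autoregressive (TV-MVAR) model into two global indices, the average and the cumulative Granger causality. For signals normalised to unit variance, they showed that both indices increase when the windows are subdivided. They also noted that short windows make estimation unreliable, and asked for better algorithms.

An analyst, however, does not know the variances and autocorrelations of the signals at each moment, and their fluctuations can resemble coupling. Shared autocorrelation inflates sample correlations (Bartlett, 1935), an effect that can be corrected in stationary Granger tests (Cliff et al., 2020). Changes of variance can be mistaken for changes of dependence (Forbes and Rigobon, 2002). When the parameters vary regularly enough, their time averages can still be estimated at the parametric rate (Mies, 2023).

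The closest negative results are qualitative. Conditional independence and Granger non-causality admit no nontrivial test when the null distribution is unrestricted (Shah and Peters, 2020; Bodik and Pasche, 2024). A common correlation between Gaussian observations cannot be learned from one record (Hennig, 2021). It is also classical that finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), whereas continuous mixtures over covariance matrices need not be. We know of no earlier result that gives the exact amount of Granger causality lost through such ambiguities.

We address two questions.

(1) How large can the average Granger causality be when the coefficients are random and the two recorded signals are exactly independent?

(2) For a given window length, what is the smallest average Granger causality that any procedure can reliably distinguish from an absence of coupling?

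We answer both for a first-order Gaussian model without self-lags or feedback, with variances in $[1,\kappa]$. We also answer the first for Gaussian models of unrestricted order with covariance spectra in $[1,\kappa]$. For windows of at least two samples, the window-averaged statistic of Luo et al., with a new critical value, attains our lower bound. Its detection threshold in this model therefore cannot be improved. Formal statements and proofs are in Appendices A, B and C.

## Materials and Methods

*Coupled Systems*

Fix $\kappa>1$, and put $\mu=(\kappa+1)/2$ and $\delta=(\kappa-1)/2$. Consider
$$x_{t+1}=b_ty_t+n_t,\qquad y_t\sim N(0,q_t),\quad n_t\sim N(0,\sigma_t^2),\qquad t=1,\dots,T,\tag{1}$$
where all the $y_t$ and $n_t$ are independent and $\sigma_t>0$. This is model (A1) of Luo et al. with a white source and no self-lag. A known self-lag term can be subtracted without changing the Granger causality.

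The pairs $Z_t=(X_t,Y_t)=(x_{t+1},y_t)$ are independent, with covariance
$$\Sigma_t=\begin{pmatrix}p_t&v_t\\v_t&q_t\end{pmatrix},\qquad v_t=b_tq_t,\quad p_t=b_t^2q_t+\sigma_t^2 .$$
Every sequence of positive definite matrices arises in this way. The local, average and cumulative Granger causalities are
$$F(\Sigma_t)=\log\frac{p_t}{\sigma_t^2}=\log\frac{p_tq_t}{\det\Sigma_t},\qquad F^a=\frac1T\sum_tF(\Sigma_t),\qquad F^c=\log\frac{\sum_tp_t}{\sum_t\sigma_t^2}.$$

Let $\mathcal M_L$ consist of the systems (1) with $p_t,q_t\in[1,\kappa]$ whose parameters are constant on each of the $m=T/L$ consecutive windows of length $L$. Throughout, $T$ is a multiple of $L$.

*Uncoupled Systems*

Let $\mathcal U$ consist of the laws under which $X=(X_t)$ and $Y=(Y_t)$ are independent centred Gaussian vectors whose covariance matrices have spectra in $[1,\kappa]$. Each signal may have its own time-varying dynamics. The Granger causality is zero in both directions.

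*Detectability*

A sequence $f_T$ is *detectable* if there are tests with
$$\sup_{\mathcal U}\Pr(\text{reject})+\sup_{\mathcal M_L:\ F^a\ge f_T}\Pr(\text{accept})\longrightarrow0\qquad(T\to\infty).\tag{2}$$
When $L=1$, the second supremum is further restricted by $F(\Sigma_t)\le M$ for all $t$, where $M>\log(\mu^2/\kappa)$ is any fixed constant. Without such a cap, one sample could carry the whole average.

*The Extremal Constants*

For $B\sim\mathrm{Beta}(\alpha,\alpha)$, define
$$h_\alpha(\kappa)=E\log\Big(1+B(1-B)\frac{(\kappa-1)^2}{\kappa}\Big),\qquad h_\infty(\kappa)=\log\frac{(\kappa+1)^2}{4\kappa}.$$
Each $h_\alpha$ is smooth, with positive derivative on $(1,\infty)$, and $h_\alpha\to h_\infty$ as $\alpha\to\infty$. Since $B$ and $1-B$ have the same law,
$$2E\log\big(B\lambda_1+(1-B)\lambda_2\big)-\log(\lambda_1\lambda_2)=h_\alpha(\lambda_1/\lambda_2).\tag{3}$$
For $\alpha=1/2$ we may take $B=\cos^2\theta$ with $\theta$ uniform. The standard integral $E\log(\kappa\cos^2\theta+\sin^2\theta)=2\log\frac{1+\sqrt\kappa}2$ gives
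$$\tau_1:=h_{1/2}(\kappa)=4\log\cosh\big(\tfrac14\log\kappa\big).$$

For $L\ge2$, let $\Gamma$ be a positive definite $L\times L$ matrix and $O$ a Haar-distributed orthogonal matrix. Write $\Sigma_\Gamma$ for the upper left $2\times2$ block of $O^\top\Gamma O$, and set
$$\tau_L=\max_{I\preceq\Gamma\preceq\kappa I}E\,F(\Sigma_\Gamma).\tag{4}$$

Positive constants $c,C$ may change from line to line. They depend only on $\kappa$, $M$ and $L$.

## Results

*Independent Signals with Large Granger Causality*

At each time, independently, draw $B_t\sim\mathrm{Beta}(\frac14,\frac14)$ and a fair sign $s_t$. Set
$$q_t=1+(\kappa-1)(1-B_t),\qquad b_t=\frac{s_t(\kappa-1)\sqrt{B_t(1-B_t)}}{q_t},\qquad\sigma_t^2=\frac\kappa{q_t}.\tag{5}$$
Almost every draw is a system in $\mathcal M_1$ with positive Granger causality at every step, and $F^a\to h_{1/4}(\kappa)$. This limit is $\log\kappa-O(1)$ for large $\kappa$. Yet, to an observer who is not given the coefficients, the record consists of two exactly independent i.i.d. sequences.

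No random system in $\mathcal M_1$ with independent signals has larger expected $F^a$ (Theorem A3). At higher model orders the sharp ceiling rises to $h_\infty(\kappa)$, for both indices (Theorem A4).

*Detection with Windows of Two or More Samples*

For every $L\ge2$ there is a random system in $\mathcal M_L$ with $F^a\to\tau_L$ whose record has exactly the law of a random uncoupled system. Conversely, the window-averaged statistic detects every fixed larger value. More precisely, $f_T$ is detectable if and only if $\sqrt T(f_T-\tau_L)\to+\infty$ (Theorem B4). Moreover,
$$\tau_2=\tau_1,\qquad\tau_L=\frac{(\kappa-1)^2}{4\kappa L}+O_\kappa(L^{-3/2}).$$

*Detection at the Finest Temporal Scale*

With one sample per window, local regression fits perfectly and the window-averaged statistic is undefined. A different test still reaches the same threshold as for $L=2$, but the convergence is necessarily much slower. The smallest detectable value lies between $\tau_1+c/\log^2T$ and $\tau_1+C/\log^2T$ (Theorem C2).

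## Discussion

*The Trade-off between Fineness and Precision*

Against the class $\mathcal U$, the cost of short windows cannot be removed by a better algorithm or a longer record. It persists even when the true change-points are supplied. For example, $\tau_1=\tau_2\approx0.060$ when $\kappa=2$, and $\tau_1=\tau_2\approx0.236$ when $\kappa=4$. Every threshold tends to zero as $\kappa\to1$. Thus normalising to unit variance leaves the local causality unchanged, but knowing the normalisation is a substantial statistical assumption.

*Scope of the Bounds*

The lower bounds carry over to any larger classes of systems. The matching tests are proved only for alternatives of the form (1). Unknown self-lags or feedback in the alternative may raise the thresholds.

For $L=1$, the lower bound needs only white uncoupled signals. For $L\ge2$, it uses uncoupled signals with time-varying autocorrelation. This is necessary: by (B1) below, the threshold is zero if the null is restricted to members of $\mathcal M_L$ with $b_t=0$.

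## Conclusions

In the Gaussian models studied here, a definite amount of time-varying Granger causality is indistinguishable from fluctuations within the individual signals. We have identified that amount for every fixed window length, constructed systems that attain it, and given tests that detect anything larger.

## Appendix A: Granger causality between independent signals

*The construction.*

The first lemma rests on the classical beta–gamma independence (see Lukacs, 1955).

**Lemma A1.** *Let $B\sim\mathrm{Beta}(k/4,k/4)$, and let $O$ be an independent Haar orthogonal $k\times k$ matrix. Given these, let $(X,Y)\in\mathbb R^k\times\mathbb R^k$ be centred Gaussian with covariance*
$$I_{2k}+(\kappa-1)\begin{pmatrix}BI&\sqrt{B(1-B)}\,O\\\sqrt{B(1-B)}\,O^\top&(1-B)I\end{pmatrix}.$$
*Then $X$ and $Y$ are unconditionally independent.*

*Proof.* With independent standard Gaussian vectors $\varepsilon,\varepsilon',g$, we can write
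$$X=\varepsilon+\sqrt{(\kappa-1)B}\;Og,\qquad Y=\varepsilon'+\sqrt{(\kappa-1)(1-B)}\;g .$$
The directions $g/|g|$ and $Og/|g|$ are independent and uniform, and jointly independent of $(B,|g|)$. Since $|g|^2/2\sim\mathrm{Gamma}(k/2)$, the variables $B|g|^2/2$ and $(1-B)|g|^2/2$ are independent $\mathrm{Gamma}(k/4)$ variables. Hence $\sqrt B\,Og$ and $\sqrt{1-B}\,g$ are independent. □

Put $p=1+(\kappa-1)B$ and $q=1+(\kappa-1)(1-B)$. Then $pq=\kappa+(\kappa-1)^2B(1-B)$. Given $B$ and $O$, it follows that
$$X=\frac{(\kappa-1)\sqrt{B(1-B)}}q\,OY+n,\qquad n\sim N\Big(0,\frac\kappa qI\Big),\tag{A1}$$
with $n$ independent of $Y$.

*Extremality.*

**Lemma A2.** *Let $\Gamma$ and $\Gamma'$ be random covariance matrices such that the mixtures of $N(0,\Gamma)$ and of $N(0,\Gamma')$ coincide. If $I\preceq\Gamma'\preceq\kappa I$ almost surely, the same holds for $\Gamma$.*

*Proof.* Fix a unit vector $\xi$. Equality of the characteristic functions along $\xi$ shows that $\xi^\top\Gamma\xi$ and $\xi^\top\Gamma'\xi$ have the same Laplace transform. Thus $\xi^\top\Gamma\xi\in[1,\kappa]$ almost surely. Apply this to a countable dense set of unit vectors. □

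**Theorem A3.**

*(i) Under (5), $X$ and $Y$ are independent i.i.d. sequences, and $F^a\to h_{1/4}(\kappa)$ almost surely.*

*(ii) If any random choice of a system in $\mathcal M_1$ makes $X$ and $Y$ independent, then $EF^a\le h_{1/4}(\kappa)$.*

*(iii) If a random choice in $\mathcal M_L$ with $L\ge2$ makes $X$ and $Y$ independent, then $F^a=0$ almost surely.*

*Proof.* (i) Equations (5) are (A1) with $k=1$, and the local causality is $\log(pq/\kappa)$. Apply Lemma A1 and the law of large numbers.

(ii) Fix $t$ and omit it from the notation. By independence, $Z$ is also a mixture of the laws $N(0,\mathrm{diag}(p,q'))$, where $q'$ is an independent copy of $q$. By Lemma A2, the eigenvalues $\lambda_1\ge\lambda_2$ of $\Sigma$ lie in $[1,\kappa]$. Computing $Ee^{-u|Z|^2/2}$ in two ways gives
$$E\det(I+u\Sigma)^{-1/2}=E(1+up)^{-1/2}\;E(1+uq)^{-1/2},\qquad u>0.$$

Let $\gamma_1,\gamma_2$ be independent $\mathrm{Gamma}(1/4)$ variables, independent of $\Sigma$. Put $\gamma=\gamma_1+\gamma_2$ and $B=\gamma_1/\gamma\sim\mathrm{Beta}(\frac14,\frac14)$. The Cauchy–Schwarz and arithmetic–geometric mean inequalities give
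$$Ee^{-u(\lambda_1\gamma_1+\lambda_2\gamma_2)}=E\det(I+u\Sigma)^{-1/4}\le\big(E\det(I+u\Sigma)^{-1/2}\big)^{1/2}\le\tfrac12\big(Ee^{-up\gamma}+Ee^{-uq\gamma}\big).$$

Now use $\log w=\int_0^\infty(e^{-u}-e^{-uw})\,du/u$. All the logarithms involved are integrable, so Fubini's theorem applies. After cancelling $E\log\gamma$, we obtain
$$E\log(pq)\le2E\log\big(B\lambda_1+(1-B)\lambda_2\big).$$
Subtracting $E\log(\lambda_1\lambda_2)$ and using (3) yields $EF(\Sigma)\le Eh_{1/4}(\lambda_1/\lambda_2)\le h_{1/4}(\kappa)$.

(iii) For distinct $s,t$ in one window, $Ev_t^2=E[X_sY_sX_tY_t]=E[X_sX_t]\,E[Y_sY_t]=0$. □

*Models of arbitrary order.*

For a general Gaussian record, choose sets of past $x$-values and past $y$-values at each time. The local causality is the logarithm of the ratio of the prediction variances of $x_{t+1}$ without and with the $y$-values. The indices $F^a$ and $F^c$ are formed from these variances as before.

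**Theorem A4.** *Suppose that the record is centred Gaussian given some random parameters, and that its unconditional law is a mixture of laws in $\mathcal U$. Then, almost surely, every local causality is at most $h_\infty(\kappa)$, and so are $F^a$ and $F^c$.*

*For every $k$ there is such a system, of TV-MVAR order $2k-1$, whose two signals are exactly independent and for which $F^a\to h_{k/4}(\kappa)$ almost surely. Its limiting values of $F^a$ and $F^c$ both tend to $h_\infty(\kappa)$ as $k\to\infty$.*

The mixture hypothesis holds, in particular, whenever the two signals are unconditionally independent and each has conditional covariance spectrum in $[1,\kappa]$.

*Proof.* By Lemma A2, the covariance of the whole record has spectrum in $[1,\kappa]$. Principal submatrices and Schur complements inherit this property. Let $W$ be the conditional covariance of $x_{t+1}$ and the chosen $y$-values, given the chosen $x$-values. The ratio of prediction variances is $W_{11}(W^{-1})_{11}$. Kantorovich's inequality states that $(e^\top We)(e^\top W^{-1}e)\le(\kappa+1)^2/(4\kappa)$ for unit $e$ and $I\preceq W\preceq\kappa I$. This proves the bounds.

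For the construction, cut time into blocks $I_1,I_2,\dots$ of length $k$. Draw the pairs $(x_{I_{j+1}},y_{I_j})$ independently as in Lemma A1, and let $x_{I_1}$ be independent standard Gaussian. The two signals are independent. Given the parameters, (A1) is a TV-MVAR model with white noise and lags between $1$ and $2k-1$.

After the first block, the two prediction variances at this order are $p$ and $\kappa/q$. Hence $F^a\to h_{k/4}(\kappa)$ and $F^c\to\log[\mu/(\kappa Eq^{-1})]$. As $k\to\infty$, $B\to1/2$ in probability, and both limits tend to $\log(\mu^2/\kappa)=h_\infty(\kappa)$. □

## Appendix B: The threshold for windows of at least two samples

*Two tools for testing.*

**Lemma B1.** *Let $\Pi_0$ and $\Pi_1$ be the laws of the record under random choices from $\mathcal U$ and $\mathcal M_L$, the latter respecting the cap if $L=1$. For every test, the sum in (2) is at least $\Pr(F^a\ge f_T)-\mathrm{TV}(\Pi_0,\Pi_1)$.*

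*Proof.* Under the second choice, split the event $\{F^a\ge f_T\}$ according to the decision. Acceptance contributes at most the second supremum in (2). Rejection contributes at most $\Pi_0(\text{reject})+\mathrm{TV}(\Pi_0,\Pi_1)$. □

The next inequality is of a known type (Arcones, 1994; Beśka and Ciesielski, 2006).

**Lemma B2.** *Let $(W_1,\dots,W_m)$ be a centred Gaussian vector, divided into blocks, with covariance spectrum in $[1,\kappa]$. For square-integrable $\phi_j$,*
$$\mathrm{Var}\sum_j\phi_j(W_j)\le\kappa\sum_j\mathrm{Var}\,\phi_j(W_j).$$

*Proof.* Standardise each block. The new covariance $R$ satisfies $R_{jj}=I$ and $R\preceq\kappa I$. The Hermite expansion provides tensors $a_{j,n}$ with
$$\mathrm{Cov}(\phi_i,\phi_j)=\sum_{n\ge1}\langle a_{i,n},R_{ij}^{\otimes n}a_{j,n}\rangle .$$
The block matrix $\kappa I-(R_{ij}^{\otimes n})_{i,j}$ is a principal submatrix of $(\kappa I-R)\otimes R^{\otimes(n-1)}$, so it is positive semidefinite. Sum over $n$. □

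*Exchanging autocorrelation for coupling.*

The following identity is an invariance argument of the kind used for spherical matrix distributions (Dawid, 1977).

**Lemma B3.** *Let $L\ge2$. The following two experiments give the same law to the $L\times2$ matrix $(X,Y)$.*

*(a) Draw $O$, and then draw the two columns independently from $N(0,O^\top\Gamma O)$.*

*(b) Draw $\Sigma_\Gamma$, and then draw the $L$ rows independently from $N(0,\Sigma_\Gamma)$.*

*Proof.* Write an $L\times2$ matrix as $\Xi=V(\Xi^\top\Xi)^{1/2}$, where $V$ has orthonormal columns. The characteristic function of (a) at $\Xi$ is
$$E\exp\big(-\tfrac12\mathrm{tr}[\,V^\top O^\top\Gamma OV\;\Xi^\top\Xi\,]\big).$$
By Haar invariance, $V^\top O^\top\Gamma OV$ has the law of $\Sigma_\Gamma$. The expression is therefore the characteristic function of (b). □

**Theorem B4.** *For fixed $L\ge2$, the sequence $f_T$ is detectable if and only if $\sqrt T(f_T-\tau_L)\to+\infty$. When it is detectable, thresholding the average of the windowwise Granger estimates achieves (2). Furthermore, $\tau_L>0$, $\tau_2=\tau_1$, and*
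$$\tau_L=\frac{(\kappa-1)^2}{4\kappa L}+O_\kappa(L^{-3/2}).$$

*Proof.* *Lower bound.* If $\Gamma$ is not scalar, $F(\Sigma_\Gamma)$ is a continuous function of $O$ that is zero somewhere and positive somewhere. Hence $\tau_L>0$, and for a maximiser $\Gamma$ in (4), $F(\Sigma_\Gamma)$ has positive variance.

Use Lemma B3 with this $\Gamma$, independently in each window. Experiment (a) chooses a system in $\mathcal U$, experiment (b) chooses one in $\mathcal M_L$, and $\Pi_0=\Pi_1$. In (b), $F^a$ is an average of $m$ bounded, nondegenerate i.i.d. variables with mean $\tau_L$. If $\sqrt T(f_T-\tau_L)$ is bounded above along a subsequence, the central limit theorem keeps $\Pr(F^a\ge f_T)$ away from zero along it. Lemma B1 then excludes (2).

*Upper bound.* For the data $X,Y\in\mathbb R^L$ of one window, the Granger estimate is
$$D=\log\frac{|X|^2}{\min_b|X-bY|^2}=-\log\big(1-(u\cdot u')^2\big),\qquad u=\frac X{|X|},\quad u'=\frac Y{|Y|}.$$
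In $\mathcal M_L$, the numerator has law $p\chi_L^2$ and the denominator has law $\sigma^2\chi^2_{L-1}$. Therefore
$$ED=F(\Sigma)+d_L,\qquad d_L=E\log\chi^2_L-E\log\chi^2_{L-1},\qquad\mathrm{Var}\,D\le C.\tag{B1}$$

In $\mathcal U$, the vectors $X$ and $Y$ are independent, with covariances $\Gamma,\Gamma'$ between $I$ and $\kappa I$. Write $d(\Gamma,\Gamma')=ED$. Expanding the logarithm and using $2\langle a,a'\rangle\le|a|^2+|a'|^2$ gives
$$d(\Gamma,\Gamma')=\sum_{n\ge1}\frac1n\big\langle Eu^{\otimes2n},Eu'^{\otimes2n}\big\rangle\le\frac{d(\Gamma,\Gamma)+d(\Gamma',\Gamma')}2 .$$
A common rotation of $X$ and $Y$ does not change $D$. Lemma B3 and (B1) thus give $d(\Gamma,\Gamma)=EF(\Sigma_\Gamma)+d_L$. Consequently $ED\le\tau_L+d_L$ throughout $\mathcal U$.

The density of $u'$ relative to the uniform law is $(\det\Gamma')^{-1/2}(u'^\top\Gamma'^{-1}u')^{-L/2}\le\kappa^{L/2}$. Under the uniform law, $e^{-D}$ has a beta distribution. Hence $ED^2\le C$ in $\mathcal U$.

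The average $\bar D$ over the windows therefore has variance at most $C/T$. This follows from Lemma B2 in $\mathcal U$ and from independence in $\mathcal M_L$. Reject when $\bar D>d_L+(\tau_L+f_T)/2$. For $f_T>\tau_L$, Chebyshev's inequality bounds both errors by $C/[T(f_T-\tau_L)^2]$.

*Evaluation.* For $L=2$, $\Sigma_\Gamma$ is a uniform rotation of $\Gamma$. By (3), $EF(\Sigma_\Gamma)=h_{1/2}(\lambda_1/\lambda_2)$, so $\tau_2=\tau_1$.

For general $L$, let $\bar\lambda$ and $s^2$ be the mean and variance of the eigenvalues of $\Gamma$. With a uniform orthonormal pair $e,e'$, the entries of $\Sigma_\Gamma$ are $p=e^\top\Gamma e$, $q=e'^\top\Gamma e'$ and $v=e'^\top\Gamma e$. The moments of the uniform law on a sphere give
$$E(p-\bar\lambda)^2=E(q-\bar\lambda)^2=\frac{2s^2}{L+2},$$
$$Ev^2=\frac{E(|\Gamma e|^2-p^2)}{L-1}=\frac{Ls^2}{(L-1)(L+2)},\qquad Ev^4\le\frac{3\kappa^4}{L^2-1}.$$
Since $I\preceq\Sigma_\Gamma\preceq\kappa I$,
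$$F(\Sigma_\Gamma)=v^2/\bar\lambda^2+O_\kappa\big(v^2(|p-\bar\lambda|+|q-\bar\lambda|+v^2)\big).$$
By Cauchy–Schwarz, $EF(\Sigma_\Gamma)=s^2/(L\bar\lambda^2)+O_\kappa(L^{-3/2})$, uniformly in $\Gamma$. Finally,
$$\frac{s^2}{\bar\lambda^2}\le\frac{(\kappa-\bar\lambda)(\bar\lambda-1)}{\bar\lambda^2}\le\frac{(\kappa-1)^2}{4\kappa}.$$
Equality holds up to $O_\kappa(1/L)$ when $\lfloor L/(\kappa+1)\rfloor$ eigenvalues equal $\kappa$ and the others equal $1$. □

## Appendix C: The threshold for one sample per window

We pair a polynomial test with a moment-matching lower bound. This general strategy is due to Lepski et al. (1999) and Cai and Low (2011); see Wu and Yang (2019) for its use with Chebyshev polynomials.

*A polynomial that measures excess eigenvalues.*

Let $U_{N-1}$ be the Chebyshev polynomial of the second kind, and set
$$Q=U_{N-1}/N,\qquad P_N(s)=N(s^2-1)Q(s)^4 .$$
On $[-1,1]$ we have $|Q|\le1$ and $(1-s^2)Q^2\le N^{-2}$. Outside this interval $|Q|\ge1$. Hence
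$$0\le-P_N(s)\le\frac1N\min\Big\{1,\frac1{N^2(1-|s|)}\Big\}\quad(|s|\le1),\qquad P_N(s)\ge N(s^2-1)\quad(|s|\ge1).\tag{C1}$$
For a $2\times2$ covariance $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2$, put $S=(\xi^\top\Sigma\xi-\mu)/\delta$, where $\xi$ is uniform on the unit circle.

**Lemma C1.** *There are constants $A,C_0>0$ such that, for all large $N$ and all $\Sigma$ with $p,q\in[1,\kappa]$ and $F(\Sigma)\le M$,*
$$h_{1/2}(\lambda_1/\lambda_2)\le\tau_1+A\,EP_N(S)+C_0N^{-2}.$$

*Proof.* The eigenvalues lie in $[e^{-M}/(2\kappa),2\kappa]$. Let $\eta=\max\{0,\max_\xi|S|-1\}$, which is bounded by a constant. Clipping the eigenvalues to $[1,\kappa]$ moves each by at most $\delta\eta$. Lipschitz continuity gives
$$h_{1/2}(\lambda_1/\lambda_2)\le\tau_1+C\eta.\tag{C2}$$

Suppose first that $\lambda_1/\lambda_2>\sqrt\kappa$. Then $S=s_0+\varrho\cos\theta$, with $\theta$ uniform and $\varrho=(\lambda_1-\lambda_2)/(2\delta)\in[c,C]$. Any interval of length $w$ therefore contains $S$ with probability at most $C\sqrt w$. By (C1), the negative part of $P_N(S)$ has expectation at most
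$$\frac1N\int_0^1\Pr\Big(0\le1-|S|\le\frac1{N^2z}\Big)\,dz\le\frac C{N^2}.$$

Since $\cos\theta\ge1-\theta^2/2$, the event $|S|\ge1+\eta/2$ has probability at least $c\sqrt\eta$. On this event $P_N(S)\ge N\eta$. The positive part thus has expectation at least $cN\eta^{3/2}\ge c(\eta-N^{-2})$. It follows that $EP_N(S)\ge c\eta-CN^{-2}$. Together with (C2), this proves the claim in the first case and fixes $A$ and $C_0$.

If $\lambda_1/\lambda_2\le\sqrt\kappa$, the left side of the claim is at most $h_{1/2}(\sqrt\kappa)<\tau_1$. Since $P_N\ge-1/N$ everywhere, the claim holds for large $N$. □

*The exact order of convergence.*

**Theorem C2.** *Let $L=1$, with the cap $F(\Sigma_t)\le M$. There are constants $c,C>0$ such that $\tau_1+C/\log^2T$ is detectable, whereas for $f_T\le\tau_1+c/\log^2T$ the sum in (2) is at least $1-o(1)$ for every test. The lower bound holds even if $\mathcal U$ is restricted to white signals.*

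*Proof.* *Upper bound.* Define
$$G(Z)=\log\frac{16X^2Y^2}{(X^2+Y^2)^2}.$$
For $Z\sim N(0,\Sigma)$, the variable $|Z|^2$ has the law of $\chi^2_2\,(B\lambda_1+(1-B)\lambda_2)$, with an independent $B\sim\mathrm{Beta}(\frac12,\frac12)$. Also $E\log\chi_2^2-E\log\chi_1^2=2\log2$. By (3),
$$EG(Z)=F(\Sigma)-h_{1/2}(\lambda_1/\lambda_2).\tag{C3}$$
The eigenvalues are bounded above and below in both classes, so $EG^2\le C$.

Write $P_N((w-\mu)/\delta)=\sum_{j\le4N}a_jw^j$. The Chebyshev recurrence gives $\sum_j|a_j|\le C^N$. The statistic
$$\widehat P(Z)=\sum_ja_j\,\frac{E_\xi(\xi\cdot Z)^{2j}}{(2j-1)!!}$$
has expectation $EP_N(S)$. Since $\lambda_1\le2\kappa$ and $(4j-1)!!\le4^j[(2j-1)!!]^2$, its $L^2$ norm is at most $\sum_j|a_j|(4\kappa)^j\le C^N$.

Let $\bar G=T^{-1}\sum_t[G(Z_t)+A\widehat P(Z_t)]$, and take $N=\lfloor c\log T\rfloor$ with $c$ small. By independence in $\mathcal M_1$ and Lemma B2 in $\mathcal U$, $\mathrm{Var}\,\bar G\le CT^{-1/2}$.

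In $\mathcal U$, each $Z_t$ has a diagonal covariance with $|S|\le1$. Thus $E\bar G\le0$ by (C1) and (C3). In the capped class $\mathcal M_1$, Lemma C1 and (C3) give
$$E\bar G\ge F^a-\tau_1-C_0N^{-2}.$$
Reject when $\bar G>N^{-2}$. If $f_T\ge\tau_1+(C_0+2)N^{-2}$, both errors are at most $CN^4T^{-1/2}\to0$.

*Lower bound.* Let $\theta$ be uniform on the $2N$ angles $(2j-1)\pi/(2N)$, $1\le j\le2N$. Put $r=\delta/\cos(\pi/2N)$, so that $|r\cos\theta|\le\delta$. For large $N$, the ratio $r/\mu$ stays below a constant less than one. Independently at each time, use
$$\Sigma^{(0)}=(\mu+r\cos\theta)I\qquad\text{or}\qquad\Sigma^{(1)}=\mu I+r\begin{pmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{pmatrix}.$$
The first choice gives a white system in $\mathcal U$, and the second gives a system in $\mathcal M_1$. The cap holds for large $N$ because
$$F(\Sigma^{(1)})=\log\frac{\mu^2-r^2\cos^2\theta}{\mu^2-r^2}\le\log\frac{\mu^2}{\mu^2-r^2}\longrightarrow\log\frac{\mu^2}\kappa<M .$$

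At a frequency with polar angle $\varphi$ and squared length $2s$, the characteristic functions of the two one-sample mixtures are
$$e^{-\mu s}Ee^{-rs\cos\theta}\qquad\text{and}\qquad e^{-\mu s}Ee^{-rs\cos(\theta-2\varphi)}.$$
Averaging over $2N$ equally spaced angles integrates trigonometric polynomials of degree below $2N$ exactly. The two functions therefore differ by at most $2e^{-\mu s}\sum_{n\ge2N}(rs)^n/n!$. The integral of this bound over the plane is
$$\frac{4\pi}\mu\sum_{n\ge2N}(r/\mu)^n\le Ce^{-cN}.$$

By Fourier inversion, the two densities differ uniformly by at most $Ce^{-cN}$. The disc $|Z|^2\le N$ has area $\pi N$, and each mixture puts mass at most $e^{-N/(4\mu)}$ outside it. Their total variation distance is thus at most $Ce^{-cN}$. Taking $N=\lceil C\log T\rceil$ with $C$ large gives $\mathrm{TV}(\Pi_0,\Pi_1)\to0$ for the whole record.

If $\theta$ were uniform on the circle, $EF(\Sigma^{(1)})$ would equal $h_{1/2}(\kappa_N)$, where
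$$\kappa_N=\frac{\mu+r}{\mu-r}\ge\kappa+cN^{-2}.$$
Expanding $\log(1-r^2\cos^2\theta/\mu^2)$ in powers of $\cos\theta$ shows that the discrete average differs from this by at most $Ce^{-cN}$. Since $h_{1/2}'(\kappa)>0$, we obtain $EF(\Sigma^{(1)})\ge\tau_1+cN^{-2}$ for large $N$.

Finally, $F^a$ is an average of $T$ independent variables in $[0,M]$ with this mean. For a small enough $c$, Chebyshev's inequality gives $\Pr(F^a\ge\tau_1+c/\log^2T)\to1$. Lemma B1 completes the proof. □

## References

Arcones, M.A., 1994. Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. Annals of Probability 22, 2242–2274.

Bartlett, M.S., 1935. Some aspects of the time-correlation problem in regard to tests of significance. Journal of the Royal Statistical Society 98, 536–543.

Beśka, M., Ciesielski, Z., 2006. Gebelein's inequality and its consequences. Banach Center Publications 72, 11–23.

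Bodik, J., Pasche, O.C., 2024. Granger causality in extremes. arXiv:2407.09632.

Cai, T.T., Low, M.G., 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics 39, 1012–1041.

Cliff, O.M., Novelli, L., Fulcher, B.D., Shine, J.M., Lizier, J.T., 2020. Assessing the significance of directed and multivariate measures of linear dependence between time series. arXiv:2003.03887.

Dawid, A.P., 1977. Spherical matrix distributions and a multivariate model. Journal of the Royal Statistical Society B 39, 254–261.

Ding, M., Bressler, S.L., Yang, W., Liang, H., 2000. Short-window spectral analysis of cortical event-related potentials by adaptive multivariate autoregressive modeling. Biological Cybernetics 83, 35–45.

Forbes, K.J., Rigobon, R., 2002. No contagion, only interdependence: measuring stock market comovements. Journal of Finance 57, 2223–2261.

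Granger, C.W.J., 1969. Investigating causal relations by econometric models and cross-spectral methods. Econometrica 37, 424–438.

Hennig, C., 2021. Parameters not empirically identifiable or distinguishable, including correlation between Gaussian observations. arXiv:2108.09227.

Lepski, O., Nemirovski, A., Spokoiny, V., 1999. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields 113, 221–253.

Lukacs, E., 1955. A characterization of the gamma distribution. Annals of Mathematical Statistics 26, 319–324.

Luo, Q., Lu, W., Cheng, W., Valdes-Sosa, P.A., Wen, X., Ding, M., Feng, J., 2012. Spatio-temporal Granger causality: a new framework. arXiv:1210.3889.

Mies, F., 2023. Functional estimation and change detection for nonstationary time series. Journal of the American Statistical Association 118. arXiv:2212.00447.

Shah, R.D., Peters, J., 2020. The hardness of conditional independence testing and the generalised covariance measure. Annals of Statistics 48, 1514–1538.

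Wu, Y., Yang, P., 2019. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Annals of Statistics 47, 857–883.

Yakowitz, S.J., Spragins, J.D., 1968. On the identifiability of finite mixtures. Annals of Mathematical Statistics 39, 209–214.
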